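\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.} }
\newcommand{\done}{\hfill$\square$\medskip}

\title{Logarithmic, Polynomial or Never: Recovery Times of\\ Online Variational Community Detection on Sparse Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fang, Ward and Zheng detect communities in a stream of network events by accumulating, for each node, the evidence from successive time windows. They prove that the labels concentrate exponentially fast from a warm start when degrees grow polynomially in the number of nodes $n$, and they leave bounded degrees open. We determine how far this guarantee extends for block Poisson models. We assume that the parameter estimates are kept near the truth, and that the product of the degree $d$ and the window length $\Delta\ge1$ exceeds a constant. For a nearly symmetric two-community model we prove upper and lower bounds on the worst-case failure probability that match up to a constant in the exponent, away from two explicit phase boundaries. Eventual exact recovery holds on every $d$-regular network when $d^2\Delta\ge C\log n$, and fails on some when $d^2\Delta\le c\log n$. On every regular network of fixed degree and logarithmic girth, with long enough windows, the recovery time is logarithmic in $n$, polynomial in $n$, or infinite, according to the phase. A batch update needs only logarithmic observation time in all three. The lower bounds hold even when the algorithm starts at the true labels. We also find the exact orders when old evidence is forgotten at a polynomial rate.
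\end{abstract}

\section{Introduction}

Interactions on a network often arrive as a stream of time-stamped events, and it is useful to update estimated communities as they arrive. Fang, Ward and Zheng (2020), whom we cite as FWZ, propose an online variational algorithm for this task. Each node scores the events of the current window using the current beliefs about its neighbours, and adds that score to a running total. Old scores are never recomputed. When degrees are of order $d=n^r$ with $r>0$, their Theorem 4 shows that from a warm start, with high probability, the belief in a wrong label after $m$ windows is $O(e^{-cmd})$. They name bounded degree as an open case, and suggest that the window length should have no direct effect on recovery.

An example shows what changes at bounded degree. Take two communities, with events ten times as frequent within a community as between them. Let the network be any $d$-regular graph with girth of order $\log n$. Give the algorithm the true intensities, start it at the true labels, and fix a long window. Our results give the following time until all labels are, and remain, correct.
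\begin{itemize}
\item For $d\ge7$ it is of order $\log n$.
\item For $d=4,5,6$ it is polynomial in $n$.
\item For $d=3$ it is infinite.
\end{itemize}
In each case one batch update from the same start, on a stream of length $O(\log n)$, returns every label correctly.

The middle case is the unexpected one, since every error is eventually corrected. Chance fluctuations in the first window mislabel a few paths of length proportional to $\log n$. Such a path is repaired from its ends. While an interior node waits, it collects evidence for the wrong label, which it must later cancel. Each step along the path therefore multiplies the elapsed time by a constant.

We prove that these three behaviours occur at all large degrees as well, and that in the worst case they are governed by the local density of the network. The upper bounds hold for any number of communities. The matching lower bounds are for two communities with nearly symmetric intensities. One consequence is that, for a fixed window length and eventual exact recovery, the degree condition $d=n^r$ can be weakened to $d\ge C\sqrt{\log n}$ and no further. Another is that forgetting old evidence at a polynomial rate shortens the polynomial delay above to order $\log^2n$ at best, and does not remove the infinite one. All results concern homogeneous Poisson intensities, a warm start, confined parameter estimates and large $d\Delta$.

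Section 2 describes the model and earlier work. Section 3 defines the algorithms and conditions, Section 4 states the results, and Section 5 discusses their limits. The proofs are in the appendices.

\section{Background}

\subsection{Network Point Processes}

Let $G$ be a known simple graph on $[n]$ with degrees at most $d$. The edge list $A$ contains both orientations of each edge. Node $i$ has a label $z_i\in[K]$. Given the labels, the pairs $(i,j)\in A$ carry independent Poisson processes with rates $B^*_{z_iz_j}$. Time is cut into windows of length $\Delta\ge1$. Any fixed window length meets this requirement after a change of time unit. If $N^{(m)}_{ij}$ is the count in window $m$, the log-likelihood of that window at a labelling $y$ is
\[
l_m(B\mid y)=\sum_{(i,j)\in A}\bigl(N^{(m)}_{ij}\log B_{y_iy_j}-\Delta B_{y_iy_j}\bigr).
\]

\subsection{Online Variational Inference}

The FWZ update is a form of streaming variational Bayes (Broderick et al., 2013). Batch mean-field inference for block models is statistically optimal from a good start (Zhang and Zhou, 2020; Liu et al., 2026), but can fail from a random one (Mukherjee et al., 2018). For streams, Manoel et al.\ (2017) study the effect of mini-batch size in dense models. Wu et al.\ (2021) show that local streaming algorithms cannot find communities without side information when nodes arrive one at a time. The failures studied here occur on a fixed network, with a perfect start and unlimited data. We know of no earlier lower bound for the FWZ update, or analysis of it at bounded degree.

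The cost of cancelling accumulated scores is familiar from learning in games. It underlies exponential lower bounds for fictitious play and for follow-the-regularized-leader (Brandt et al., 2013; Panageas et al., 2023; Anagnostides et al., 2026), and Cai et al.\ (2024) show a related need for forgetting. Those bounds use specially designed payoffs. Here the slow configurations are produced by sampling noise, and the task is to weigh their probability against their lifetime. Our permanent traps are cohesive sets in the sense of Morris (2000). Our upper bound adapts an argument of Aizenman and Lebowitz (1988) for bootstrap percolation.

\section{A Family of Online Algorithms}

Given a product distribution $q^{(m-1)}$ and estimates $B^{(m-1)},\pi^{(m-1)}$, window $m$ is processed by
\begin{equation}\label{alg}
\begin{gathered}
X^{(m)}_{ik}=\E_{y_{-i}\sim q^{(m-1)}}\,l_m(B^{(m-1)}\mid k,y_{-i}),\qquad
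\bar X^{(m)}=\Bigl(1-\frac1{\nu_m}\Bigr)\bar X^{(m-1)}+\frac{X^{(m)}}{\nu_m},\\
q^{(m)}_i(k)\propto\pi_k^{(m-1)}\exp\bigl(h_m\bar X^{(m)}_{ik}\bigr).
\end{gathered}
\end{equation}
Here $h_m\ge1$ is arbitrary. The \emph{schedule} $(\nu_m)$ satisfies
\[
\nu_1=1,\qquad \nu_m\le\nu_{m+1}\le\nu_m+1,\qquad \nu_m\ge m^p
\]
for a fixed $p\in(0,1]$. We call $\nu_m=m^p$ a \emph{power schedule}, and we put $\Gamma_m=\sum_{t\le m}1/\nu_t$. The choice $\nu_m=h_m=m$ is the label update in Algorithm 2 of FWZ, and we call it the \emph{FWZ update}. Power schedules with $p<1$ use the step sizes of stochastic variational inference (Hoffman et al., 2013).

Let $\F_m$ be generated by the labels and the first $m$ windows. We allow any $\F_m$-measurable estimates with $B^{(m)}\in\Theta$ and $\pi^{(m)}_k\ge\pi_0>0$. Here $\Theta$ is a fixed compact set of positive matrices that contains $B^*$. This covers known parameters, and also the FWZ parameter updates projected onto these constraints. The unprojected algorithm coincides with the projected one for as long as its estimates satisfy them.

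The upper bounds use two conditions, with constants $D,x_0>0$ and $x\in(0,1]$.
\begin{itemize}
\item[A1] [\textbf{Tolerance}] For all $B\in\Theta$, all $i$, all $k\ne z_i$ and all $y_{-i}$,
\[
\E\bigl[l_m(B\mid z_i,y_{-i})-l_m(B\mid k,y_{-i})\bigm|z\bigr]\ge D\Delta\bigl(xd-\#\{j\sim i:y_j\ne z_j\}\bigr).
\]
\item[A2] [\textbf{Warm start}] For all $i$ and $k\ne z_i$, $\E[X^{(1)}_{iz_i}-X^{(1)}_{ik}\mid z]\ge x_0Dd\Delta$.
\end{itemize}
Condition A1 says that a node tolerates $xd$ mislabelled neighbours. It follows from the single-node case of FWZ's identifiability condition C2, because one neighbour changes the left side by $O(\Delta)$. Condition A2 is their C7, evaluated at $B^{(0)}$.

\paragraph{The two-community model.} For lower bounds, $G$ is $d$-regular with $d\ge3$, and the labels are independent and uniform on $\{-1,1\}$. Fix $a>b>0$. The set $\Theta$ consists of the matrices whose diagonal entries are within $\delta$ of $a$ and whose other entries are within $\delta$ of $b$. The start $q^{(0)}$ is the point mass at the true labels. Put
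\[
\alpha=2\Bigl(a\log\frac ab-a+b\Bigr),\qquad
\beta=2\Bigl(a-b-b\log\frac ab\Bigr),\qquad
x^*=\frac{\beta}{\alpha+\beta}=\frac1{\log(a/b)}-\frac b{a-b}.
\]
Then $\alpha>\beta>0$, so $0<x^*<1/2$. For small $\delta$, A1 and A2 hold for every labelling with $D=\alpha+\beta$ and $x=x_0=x^*-O(\delta)$; see \eqref{drift}. We may take the four entries of $B^*$ distinct. FWZ's condition C2 then holds near $B^*$ on every regular graph, so the failures below are not failures of identifiability.

\section{Recovery Analysis}

We measure performance by the \emph{recovery time}
\[
M^*=\sup\{m\ge1:\ q_i^{(m)}(z_i)\le3/4\text{ for some }i\},\qquad\sup\emptyset=0.
\]
As in FWZ, the warm start fixes the names of the communities. For integers $\kappa\ge0$ and $s\ge1$, call $G$ \emph{$(\kappa,s)$-sparse} if every nonempty set of at most $s$ nodes contains a node with at most $\kappa$ neighbours in the set. A graph of girth greater than $s$ is $(1,s)$-sparse.

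\paragraph{Upper Bounds.}
\begin{theorem}\label{upper}
Assume A1 and A2, and fix $\epsilon\in(0,1)$. There are $c,C_0>0$, depending only on $K,\Theta,\pi_0,p,D,x,x_0,\epsilon$, such that if $d\Delta\ge C_0$, then for all $m\ge1$
\[
\P(M^*\ge m)\le n\,e^{-cd\Delta\phi}
\]
in each of the following cases.
\begin{itemize}
\item[(a)] $\phi=\min\{\nu_m,s\}$, and $G$ is $(\kappa,s)$-sparse with $2\kappa\le(1-\epsilon)xd$.
\item[(b)] $\phi=\min\{\nu_m,d\Gamma_m,s\}$, the schedule is a power schedule, and $G$ is $(\kappa,s)$-sparse with $\kappa\le(1-\epsilon)xd$.
\item[(c)] $\phi=\min\{\nu_m,d\}$, with no sparsity assumption.
\end{itemize}
\end{theorem}

\paragraph{Lower Bounds.} A \emph{$(\kappa,\ell)$-strip} is the graph on $\{-\kappa\ell,\dots,\kappa\ell\}$ that joins distinct integers at distance at most $\kappa$. Its centre is $0$. For $\kappa=1$ it is a path.

\begin{theorem}\label{lower}
Fix $\epsilon\in(0,1)$. There are $\delta_0,C,C_0>0$, depending only on $a,b,\pi_0,p,\epsilon$, such that in the two-community model with $\delta\le\delta_0$ and $d\Delta\ge C_0$, for every schedule and all $m\ge1$,
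\[
\P(M^*\ge m)\ge1-\exp\bigl(-n\,e^{-Cd\Delta\psi}\bigr)
\]
in each of the following cases.
\begin{itemize}
\item[(a)] $\psi=\nu_m$, for every $d$-regular $G$.
\item[(b)] $\psi=d\Gamma_m$, and every node is the centre of an induced $(\kappa,\ell)$-strip with $2\kappa\ge(1+\epsilon)x^*d$ and $\ell\ge C\Gamma_m$.
\item[(c)] $\psi=d$, and every node lies in a clique of size $\kappa+1$ with $\kappa\ge(1+\epsilon)x^*d$. In this case the bound also holds for $\P(M^*=\infty)$.
\end{itemize}
In (b) and (c), each given node is misclassified in all of the first $m$ windows with probability at least $e^{-Cd\Delta\psi}$.
\end{theorem}

For the FWZ update, the expected fraction of misclassified nodes in (b) is thus at least $(em)^{-Cd^2\Delta}$, a power law in $m$. The next result shows that the hypotheses of the two theorems can hold together.

\begin{proposition}\label{exist}
Let $d,s\ge3$ and $1\le\kappa<d$. Let $n\ge8d^{2s+1}$ be divisible by $4\kappa(\kappa+1)$. There is a $d$-regular $(\kappa,s)$-sparse graph on $n$ nodes in which every node lies in a clique of size $\kappa+1$. If $\kappa<d/2$, there is also one in which every node is the centre of an induced $(\kappa,\ell)$-strip whenever $2\ell+1\le s$.
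\end{proposition}

Table 1 lists the resulting worst-case exponents. The slow phase covers a factor of two in $\kappa$, so it is not peculiar to small degrees.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Local density & FWZ update & Power schedule, $p<1$\\
\midrule
$\kappa/d<x^*/2$ & $m$ & $m^p$\\
$x^*/2<\kappa/d<x^*$ & $\min\{m,d\log m\}$ & $\min\{m^p,dm^{1-p}\}$\\
$x^*<\kappa/d<1$ & $\min\{m,d\}$ & $\min\{m^p,d\}$\\
\bottomrule
\end{tabular}
\caption{The common order of $\phi$ and $\psi$ over $d$-regular $(\kappa,s)$-sparse networks in the two-community model. Here $m\ge2$, $\kappa/d$ is bounded away from $x^*/2$ and $x^*$, $s$ is at least a large multiple of the entry, and $n$ is as in Proposition~\ref{exist}.}
\end{table}

\paragraph{Degree and Window Size.}
\begin{corollary}\label{degree}
Let $d\Delta\ge C_0$. Under A1 and A2, if $d^2\Delta\ge C\log n$, then the FWZ update has $M^*\Delta\le C(\log n)/d$ with probability at least $1-1/n$. Conversely, consider the two-community model with small $\delta$, on a graph made of cliques of size $d$ joined by a perfect matching. If $d^2\Delta\le c\log n$, then $M^*=\infty$ with probability at least $1-e^{-\sqrt n}$, for every schedule.
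\end{corollary}

For fixed $\Delta$, the critical degree is therefore of order $\sqrt{\log n}$. Below it, the window length decides whether recovery is guaranteed, and the critical length is of order $(\log n)/d^2$.

\paragraph{Bounded Degree.} On graphs of large girth, the classification holds for each individual network.

\begin{corollary}\label{girth}
Consider the two-community model. Fix $c_0>0$ and $d\ge3$ with $dx^*\notin\{1,2\}$. Fix $\delta$ small enough and $\Delta$ large enough. Along any sequence of $d$-regular graphs with girth at least $c_0\log n$, with probability tending to one, the FWZ update has
\[
M^*\asymp\frac{\log n}{\Delta}\ \text{ if }dx^*>2,\qquad
n^{c/\Delta}\le M^*\le n^{C/\Delta}\ \text{ if }1<dx^*<2,\qquad
M^*=\infty\ \text{ if }dx^*<1.
\]
For a power schedule with $p<1$, the three cases give $M^*\asymp(\log n)^{1/p}$, $M^*\asymp(\log n)^{1/\min\{p,1-p\}}$ and $M^*=\infty$, respectively.
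\end{corollary}

When $a=10b$ we have $x^*\approx0.323$, which gives the example in the introduction. Since $x^*<1/2$, degrees $3$ and $4$ are never in the first case, whatever the intensities. For the batch comparison, apply Theorem~\ref{upper}(c) with $m=1$ and $\Delta=T$. One update on the whole stream fails with probability at most $ne^{-cdT}$.

\paragraph{Learning Rate.} In the middle case the best power is $p=1/2$, which gives $M^*\asymp\log^2n$. No schedule in our class has an exponent of larger order than $\sqrt m$ at all large $m$. Indeed, either $\nu_m\le\sqrt m$ infinitely often, or $\Gamma_m\le2\sqrt m+O(1)$, and Theorem~\ref{lower}(a) or (b) applies.

\section{Discussion and Extensions}

Discarding old events has a cost on sparse networks, because their evidence was computed from labels that may since have been corrected. We have found the order of this cost for the updates \eqref{alg}. The lower bounds concern these updates and do not apply to a method that keeps a count for each pair and refits.

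We have not found the leading constants in the exponents, or the behaviour on the two boundaries. The upper bounds need a warm start at every node, as in FWZ. We have also not treated Hawkes intensities, where the expected evidence in a window depends on earlier events.

\begin{thebibliography}{99}\small
\bibitem{} Aizenman, M. and Lebowitz, J. L. (1988). Metastability effects in bootstrap percolation. \emph{J. Phys. A} 21.
\bibitem{} Anagnostides, I., Panageas, I., Patris, N. and Sandholm, T. (2026). (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248.
\bibitem{} Brandt, F., Fischer, F. and Harrenstein, P. (2013). On the rate of convergence of fictitious play. \emph{Theory Comput. Syst.} 53.
\bibitem{} Broderick, T., Boyd, N., Wibisono, A., Wilson, A. C. and Jordan, M. I. (2013). Streaming variational Bayes. \emph{NeurIPS}.
\bibitem{} Cai, Y., Farina, G., Grand-Cl\'ement, J., Kroer, C., Lee, C.-W., Luo, H. and Zheng, W. (2024). Fast last-iterate convergence of learning in games requires forgetful algorithms. arXiv:2406.10631.
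\bibitem{} Erd\H{o}s, P. and Sachs, H. (1963). Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Univ. Halle} 12.
\bibitem{} Fang, G., Ward, O. G. and Zheng, T. (2020). Online estimation and community detection of network point processes for event streams. arXiv:2009.01742, version of October 2023.
\bibitem{} Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56.
\bibitem{} Hoffman, M. D., Blei, D. M., Wang, C. and Paisley, J. (2013). Stochastic variational inference. \emph{JMLR} 14.
\bibitem{} Liu, B., Wang, J. and Yue, M.-C. (2026). Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376.
\bibitem{} Manoel, A., Krzakala, F., Tramel, E. W. and Zdeborov\'a, L. (2017). Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing. arXiv:1706.00705.
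\bibitem{} Morris, S. (2000). Contagion. \emph{Rev. Econ. Stud.} 67.
\bibitem{} Mukherjee, S. S., Sarkar, P., Wang, Y. X. R. and Yan, B. (2018). Mean field for the stochastic blockmodel: optimization landscape and convergence issues. \emph{NeurIPS}.
\bibitem{} Panageas, I., Patris, N., Skoulakis, S. and Cevher, V. (2023). Exponential lower bounds for fictitious play in potential games. arXiv:2310.02387.
\bibitem{} Wu, Y., Bateni, M., Linhares, A., de Almeida, F. M. G., Montanari, A., Norouzi-Fard, A. and Tardos, J. (2021). Streaming belief propagation for community detection. arXiv:2106.04805.
\bibitem{} Zhang, A. Y. and Zhou, H. H. (2020). Theoretical and computational guarantees of mean field variational inference for community detection. \emph{Ann. Statist.} 48.
\end{thebibliography}

\appendix
\section{Useful Lemmas}

Constants $c,C$ may change from line to line, and depend only on the quantities listed in the theorem being proved. The constant $C_0$ is chosen last. Since $\Delta\ge1$, the ratio $(\log d)/(d\Delta)$ is small when $C_0$ is large.

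\paragraph{Weights.} Put $\nu_0=V_0=0$, $V_1=1$ and $V_m=V_{m-1}/(1-1/\nu_m)$ for $m\ge2$. Let $w_m=V_m-V_{m-1}=V_m/\nu_m$. Then $\bar X^{(m)}=V_m^{-1}\sum_{t\le m}w_tX^{(t)}$, and a bar always denotes this average. The weights are nondecreasing, because $w_{m+1}=V_m/(\nu_{m+1}-1)\ge w_m$. From $\nu_m\ge m^p$ we get, for each $\eta>0$,
\begin{equation}\label{V}
e^{\Gamma_m-1}\le V_m\le e^{C\Gamma_m}\quad(m\ge1),\qquad V_{m+1}\le(1+\eta)V_m+C_\eta\quad(m\ge0).
\end{equation}
For the FWZ update, $w_m=1$ and $V_m=m$.

\paragraph{Noise.} Let $Y^{(t)}_{ik}=X^{(t)}_{iz_i}-X^{(t)}_{ik}$. We call $\E[Y^{(t)}_{ik}\mid\F_{t-1}]$ the \emph{drift}, and write $\xi^{(t)}_{ik}$ for $Y^{(t)}_{ik}$ minus its drift. The variable $Y^{(t)}_{ik}$ is affine in the at most $2d$ counts at node $i$, with bounded $\F_{t-1}$-measurable coefficients. Each count belongs to two nodes, and a Poisson variable satisfies $\E e^{v(N-\E N)}\le e^{v^2\E N}$ for $|v|\le1$. Hence there are $\lambda_0,C_1>0$ such that, for all labels $k_i$ and all $|\lambda_i|\le\lambda_0$,
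\begin{equation}\label{mgf}
\E\Bigl[\exp\Bigl(\sum_i\lambda_i\xi^{(t)}_{ik_i}\Bigr)\Bigm|\F_{t-1}\Bigr]\le\exp\Bigl(C_1d\Delta\sum_i\lambda_i^2\Bigr).
\end{equation}

In the rest of this appendix and in the next, we condition on the labels and consider only windows $1,\dots,M$. No bound depends on $M$, so we may let $M\to\infty$ at the end. Put
\[
\eta=\min\{x_0/3,\epsilon x/8\},\qquad r=(x-4\eta)d\ge(1-\epsilon/2)xd.
\]
Node $i$ is \emph{unsettled} at $t$ if $1-q^{(t)}_i(z_i)>\eta$. Let $\tau_i$ be the last window at which it is unsettled. Let $\sigma_i$ be the last window $t$ at which $\bar\xi^{(t)}_{ik}<-\eta Dd\Delta$ for some $k$. Each is $0$ if there is no such window. Call $i$ \emph{quiet} if $\sigma_i=0$.

\begin{lemma}\label{noise}
There is $c_1>0$ such that $\E\exp(c_1d\Delta\sum_{i\in U}\nu_{\sigma_i})\le2^{|U|}$ for every set of nodes $U$.
\end{lemma}

\pf{Lemma \ref{noise}} Fix $U'\subseteq U$, and a window $t_i$ and label $k_i$ for each $i\in U'$. Apply \eqref{mgf} in each window $t$, with $\lambda_i=-\lambda w_t/w_{t_i}$ if $i\in U'$ and $t\le t_i$, and $\lambda_i=0$ otherwise. Since $\sum_{t\le t_i}(w_t/w_{t_i})^2\le\nu_{t_i}$,
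\[
\E\exp\Bigl(-\lambda\sum_{i\in U'}\nu_{t_i}\bar\xi^{(t_i)}_{ik_i}\Bigr)\le\exp\Bigl(C_1\lambda^2d\Delta\sum_{i\in U'}\nu_{t_i}\Bigr).
\]
Choose $\lambda\in(0,\lambda_0]$ so that $2c_1:=\lambda\eta D-C_1\lambda^2>0$. By Markov's inequality, the probability that $\bar\xi^{(t_i)}_{ik_i}<-\eta Dd\Delta$ for all $i\in U'$ is at most $\exp(-2c_1d\Delta\sum_{U'}\nu_{t_i})$. Summing over $U'$, the $t_i$ and the $k_i$ bounds the expectation by $(1+K\sum_{t\ge1}e^{-c_1d\Delta t^p})^{|U|}\le2^{|U|}$. \done

\begin{lemma}\label{local}
(i) If a quiet node is ever unsettled, then more than $r$ of its neighbours first became unsettled strictly before it did. (ii) For a constant $C_2$ and every $i$,
\begin{equation}\label{key}
rV_{\tau_i}\le d(C_2+V_{\sigma_i})+\sum_{j\sim i}\min\{V_{\tau_i},V_{\tau_j}\}.
\end{equation}
\end{lemma}

\pf{Lemma \ref{local}} If $\bar Y^{(t)}_{ik}\ge\eta Dd\Delta$ for all $k\ne z_i$, then $1-q^{(t)}_i(z_i)\le K\pi_0^{-1}e^{-\eta Dd\Delta}\le\eta$. So if $i$ is unsettled at some $t>\sigma_i$, the averaged drift for some $k\ne z_i$ is below $2\eta Dd\Delta$. By A2, the drift in window $1$ exceeds $2\eta Dd\Delta$. By A1, the drift in window $t'\ge2$ is at least
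\[
D\Delta\bigl((x-\eta)d-\#\{j\sim i: j\text{ unsettled at }t'-1\}\bigr).
\]
Therefore
\begin{equation}\label{balance}
(x-3\eta)d\,(V_t-1)<\sum_{j\sim i}\sum_{t'=2}^tw_{t'}\mathbf 1\{j\text{ unsettled at }t'-1\}.
\end{equation}
For (i), take the first $t$ at which $i$ is unsettled. The strict inequality forces $t\ge2$. Each inner sum is at most $V_t-1$, and it vanishes unless $j$ was unsettled before $t$.

For (ii), the case $\tau_i\le\sigma_i$ follows from $r\le d$. Otherwise take $t=\tau_i$. By \eqref{V}, each inner sum in \eqref{balance} is at most
\[
\min\{V_{\tau_i},V_{\tau_j+1}\}\le\min\{V_{\tau_i},V_{\tau_j}\}+\eta V_{\tau_i}+C_\eta.
\]
This gives \eqref{key} with $C_2=C_\eta+1$. \done

A \emph{cluster} is a connected component of the subgraph induced by $\{i:\tau_i\ge1\}$.

\begin{lemma}\label{cluster}
Let $G$ be $(\kappa,s)$-sparse with $\kappa\le(1-\epsilon)xd$, and let $J\ge1$ be an integer with $2J-1\le s$. With probability at least $1-ne^{-c_2d\Delta J}$, every cluster $W$ has $|W|<J$ and $\sum_{i\in W}\nu_{\sigma_i}<J$.
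\end{lemma}

\pf{Lemma \ref{cluster}} There are at most $nd^{2k}$ connected sets of $k$ nodes, as one sees by walking around a spanning tree. By Lemma~\ref{noise}, except with probability $n(2d^2)^{2J}e^{-c_1d\Delta\epsilon J/2}\le ne^{-c_2d\Delta J}$,
\begin{equation}\label{good}
\sum_{i\in U}\nu_{\sigma_i}<\epsilon J/2\quad\text{for every connected $U$ with }|U|\le2J-1.
\end{equation}
Assume \eqref{good}. It suffices to exclude a cluster with $J$ or more nodes.

Insert the nodes with $\tau_i\ge1$ one at a time, in the order in which they first become unsettled, breaking ties arbitrarily. Call a set \emph{closed} if each of its quiet nodes has more than $r$ neighbours in the set that were inserted earlier. By Lemma~\ref{local}(i), any union of components at any stage is closed.

Suppose that inserting $v$ first creates a component of size at least $J$. If its size is exactly $J$, let $U$ be that component. Otherwise, unite the previous components adjacent to $v$, one at a time, until their union $U$ has at least $J$ nodes. In both cases $U$ is closed, $|U|\ge J$, and $U\cup\{v\}$ is connected with at most $2J-1$ nodes.

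By sparsity, $U$ spans at most $\kappa|U|$ edges. Counting each edge at its later endpoint shows that $U$ has at most $\kappa|U|/r\le(1-\epsilon/2)|U|$ quiet nodes. So at least $\epsilon J/2$ of its nodes have $\nu_{\sigma_i}\ge1$. This contradicts \eqref{good} for $U\cup\{v\}$. \done

\section{Proof of Theorem \ref{upper}}

Every graph is $(\kappa,\kappa+1)$-sparse. So (c) follows from (a) with $\epsilon=1/2$ and $\kappa=\lfloor xd/4\rfloor$.

For (a) and (b), apply Lemma~\ref{cluster} with $J=\max\{1,\lfloor c_3\phi\rfloor\}\ge c_3\phi/2$, where $c_3\le1/2$ is a small constant. Since $\eta<1/4$, it suffices to show that all $\tau_i<m$ on the event of that lemma. If $J=1$ there are no clusters, so assume $2\le J\le c_3\phi$. The constants $C$ below do not depend on $c_3$.

Fix a cluster $W$ and let $\sigma=\max\{1,\max_{i\in W}\sigma_i\}$. Then $\nu_\sigma<J\le c_3\nu_m$, so $\sigma<m$. Write $v_i=V_{\tau_i}$, $f_i=C_2+V_{\sigma_i}$ and $R=2/(\epsilon x)$. Since $V_{\sigma_i}\le w_\sigma\nu_{\sigma_i}$,
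\begin{equation}\label{f}
\sum_{i\in W}f_i\le CJw_\sigma,\qquad Jw_\sigma\le c_3\nu_mw_m=c_3V_m.
\end{equation}
By sparsity we can order $W$ so that each node has at most $\kappa$ later neighbours in $W$. Neighbours outside $W$ have $v_j=0$.

\medskip\noindent\textbf{Part (a).} Sum \eqref{key} over $W$, and bound each minimum by the value at the earlier endpoint of the edge. This gives $(r-2\kappa)\sum_Wv_i\le d\sum_Wf_i$. Since $r-2\kappa\ge d/R$, \eqref{f} yields $v_i\le Cc_3V_m<V_m$ for small $c_3$. Hence $\tau_i<m$.

\medskip\noindent\textbf{Part (b).} In \eqref{key}, bound the minimum by $v_i$ for later neighbours and by $v_j$ for earlier ones. Since $r-\kappa\ge d/R$,
\[
v_i\le Rf_i+\frac Rd\sum_{j\text{ before }i}v_j.
\]
Induction on the partial sums gives $\sum_Wv_j\le Re^{RJ/d}\sum_Wf_j$. Substituting this back, and using $RJ/d\le e^{RJ/d}$,
\[
v_i\le Cw_\sigma\bigl(J+e^{2RJ/d}\bigr).
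\]
We claim that $w_\sigma\le V_me^{1-c_p\Gamma_m}$ for some $c_p>0$ depending only on $p$. For $p=1$ this follows from \eqref{V}, since $w_\sigma=1$. For $p<1$ we have $\sigma\le m/2$, so
\[
\log\frac{V_m}{w_\sigma}\ge\log\frac{V_m}{V_\sigma}\ge\sum_{\sigma<t\le m}t^{-p}\ge\frac{m^{1-p}}2\ge\frac{1-p}2\,\Gamma_m.
\]
As $J\le c_3d\Gamma_m$, we obtain
\[
v_i/V_m\le Cc_3+C\exp\{-(c_p-2Rc_3)\Gamma_m\}.
\]
Finally $m\ge\nu_m\ge2/c_3$, so $\Gamma_m\ge\log(2/c_3)$. The right side is below $1$ for small $c_3$, and again $\tau_i<m$. \done

\section{Proof of Theorem \ref{lower}}

Each node now has one wrong label, so we drop the label index from $Y$ and $\xi$. Put $u_j^{(t)}=2q_j^{(t)}(z_j)-1$. Expanding the likelihood gives
\begin{equation}\label{Y}
Y_i^{(t)}=\sum_{j\sim i}u_j^{(t-1)}z_iz_j\Bigl\{\bigl(N_{ij}^{(t)}+N_{ji}^{(t)}\bigr)\log\frac ab-2(a-b)\Delta\Bigr\},
\end{equation}
up to an error $O(\delta)$ in the coefficient of each count and $O(\delta d\Delta)$ in the constant term. Let $\mu_{ij}=\alpha$ if $z_i=z_j$, and $\mu_{ij}=\beta$ otherwise. Then
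\begin{equation}\label{drift}
\E[Y_i^{(t)}\mid\F_{t-1}]=\Delta\sum_{j\sim i}\mu_{ij}u_j^{(t-1)}+O(\delta d\Delta).
\end{equation}

Call a pair $(i,j)$ \emph{reversed} in a window if its count is $0$ when $z_i=z_j$, and $\lceil a\Delta\rceil$ when $z_i\ne z_j$. Since $\Delta\ge1$, this has probability at least $e^{-C\Delta}$ given the labels. If both orientations are reversed, the factor $z_iz_j\{\cdots\}$ in \eqref{Y} is at most $-\beta\Delta$. So for small $\delta_0$,
\begin{equation}\label{rev}
Y_i^{(t)}\le-\beta d\Delta/3\quad\text{if all pairs at $i$ are reversed in window $t$ and $u_j^{(t-1)}\ge1/2$ for all $j\sim i$.}
\end{equation}

\noindent\textbf{Part (a).} We always have $Y_i^{(t)}\le Q_i^{(t)}:=C\sum_{j\sim i}(N^{(t)}_{ij}+N^{(t)}_{ji}+\Delta)$. By Markov's inequality, $\bar Q_i^{(m)}\le C_3d\Delta$ with probability at least $1/2$, for a suitable $C_3$. Let $E_i$ be the event that this holds and that all pairs at $i$ are reversed in the next $m'=\lceil C_4\nu_m\rceil$ windows.

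Suppose that $E_i$ occurs and $M^*<m$. Then \eqref{rev} applies in those $m'$ windows. Also $V_{m+m'}\ge V_m+m'w_m\ge(1+C_4)V_m$. For large $C_4$ this gives $\bar Y_i^{(m+m')}\le-\beta d\Delta/4$. So $i$ is misclassified at $m+m'$, a contradiction.

Thus each $E_i$ implies $M^*\ge m$. Choose at least $n/(d+1)$ pairwise nonadjacent nodes. Given the labels, their events $E_i$ are independent, and each has probability at least $e^{-Cd\Delta\nu_m}$. Part (a) follows after enlarging $C$.

\medskip\noindent\textbf{Parts (b) and (c).} For a set of nodes $W$, call $i\in W$ \emph{supported} if it has at least $(1+\epsilon)x^*d$ neighbours in $W$. The \emph{depth} of $i$ is its distance in $G[W]$ from the unsupported nodes, which may be infinite. Put $g=\epsilon\beta/3$ and $c_4=g/(4\alpha+g)$. Define
\[
t_0=1,\qquad t_\ell=\max\{t:V_t\le(1+c_4)V_{t_{\ell-1}+1}\},\qquad t_\infty=\infty.
\]
These times increase, and $V_{t_\ell+1}>(1+c_4)^\ell$. By \eqref{V}, there is $C_5$ such that $t_\ell\ge m$ whenever $\ell\ge C_5\Gamma_m$.

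Let $T_i=t_\ell$ when $i$ has depth $\ell$. Call $i$ \emph{trapped} at $t$ if $u_i^{(t)}\le-1+g/\alpha$. This implies $u_i^{(t)}<-2/3$. Let $E$ be the event that all nodes of $W$ have label $1$, all their other neighbours have label $-1$, and all pairs touching $W$ are reversed in window $1$. Then $\P(E)\ge e^{-Cd\Delta|W|}$.

\medskip\noindent\textbf{Step 1: the errors persist when the noise is small.} Suppose that $E$ occurs and
\begin{equation}\label{small}
\sum_{t'=2}^tw_{t'}\xi_i^{(t')}<\frac g4\,d\Delta V_t\qquad\text{for all $i\in W$ and }2\le t\le\min\{m,T_i\}.
\end{equation}
We show by induction on $t$ that every $i\in W$ is trapped for $1\le t\le\min\{m,T_i\}$. Since $d\Delta\ge C_0$, it suffices to show that $\bar Y_i^{(t)}\le-gd\Delta/4$. For $t=1$, \eqref{rev} gives $Y_i^{(1)}\le-gd\Delta$.

By \eqref{drift}, no drift exceeds $2\alpha d\Delta$. Consider a supported node with $d_W$ neighbours in $W$, all trapped in the previous window. Its drift is at most
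\[
\Delta\{-d_W(\alpha-g)+(d-d_W)\beta+C\delta d\}\le d\Delta(-\epsilon\beta+g+C\delta)\le-gd\Delta.
\]
Now let $2\le t\le\min\{m,T_i\}$. Then $i$ has depth $\ell\ge1$, so it is supported, and its neighbours in $W$ have depth at least $\ell-1$. By induction, its drift is at most $-gd\Delta$ in windows $2,\dots,\min\{t,t_{\ell-1}+1\}$. Together with window $1$, these windows carry at least a fraction $1/(1+c_4)$ of the weight $V_t$. Hence
\[
\frac{\bar Y_i^{(t)}}{d\Delta}\le\frac{-g+2\alpha c_4}{1+c_4}+\frac g4=-\frac g4.
\]

\noindent\textbf{Step 2: a submartingale.} A union bound cannot give \eqref{small}, because $W$ may be arbitrarily large while $d\Delta$ stays fixed. Instead, put $\lambda=\min\{\lambda_0,g/(8C_1)\}$ and define, for $m\ge1$,
\[
Z_i^{(m)}=\sum_{t=2}^{T_i}\exp\Bigl\{\frac{\lambda}{w_t}\sum_{t'=2}^{\min\{m,t\}}w_{t'}\Bigl(\xi_i^{(t')}-\frac g8d\Delta\Bigr)-\frac{\lambda g}8d\Delta\nu_t\Bigr\},\qquad
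\Phi_m=\mathbf 1_E\prod_{i\in W}\bigl(1-Z_i^{(m)}\bigr)_+.
\]
By \eqref{mgf} and $w_{t'}\le w_t$, each summand is a supermartingale in $m$. Also $Z_i^{(1)}$ is deterministic and at most $\sum_{t\ge2}e^{-\lambda gd\Delta t^p/8}\le1/2$. So $\E\Phi_1\ge e^{-Cd\Delta|W|}$. If $\Phi_m>0$, every summand is below $1$, which implies \eqref{small}.

We claim that $\E[\Phi_m\mid\F_{m-1}]\ge\Phi_{m-1}$ for $m\ge2$. We may assume $\Phi_{m-1}>0$. Factors with $T_i<m$ do not change in window $m$. Every other factor is a nonnegative nonincreasing function of $Y_i^{(m)}$, and by Step 1 its node is trapped at $m-1$.

A count shared by two of these changing factors belongs to two trapped nodes with the same true label. By \eqref{Y}, for small $\delta_0$ its coefficient is negative at both nodes. Every other count enters at most one changing factor, and does so monotonically. After reversing the order on some counts, all factors are therefore nondecreasing functions of conditionally independent variables.

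Harris's inequality (Harris, 1960) states that for bounded nonnegative nondecreasing functions of independent variables, the expectation of the product is at least the product of the expectations. Moreover $\E[(1-Z_i^{(m)})_+\mid\F_{m-1}]\ge1-Z_i^{(m-1)}$. The claim follows. In particular, $\P(\Phi_m>0)\ge\E\Phi_m\ge e^{-Cd\Delta|W|}$.

\medskip\noindent\textbf{Step 3: many sets.} In (b), each node is the centre of an induced $(\kappa,\ell')$-strip with $\ell'=\lceil C_5\Gamma_m\rceil$. Positions of absolute value at most $\kappa(\ell'-1)$ have $2\kappa$ neighbours in the strip, so they are supported. The centre thus has depth at least $\ell'$, and the strip has at most $k=\lceil Cd\Gamma_m\rceil$ nodes. In (c), each node has infinite depth in a clique of at most $k=d+1$ nodes. Steps 1 and 2 now give the assertion about a given node.

Greedily choose at least $n/d^{2k+1}$ nodes at pairwise distance greater than $2k$. Their sets $W_j$ have disjoint closed neighbourhoods. The corresponding variables $\Phi_1^j$ are therefore independent, and the $\Phi^j_m$ are conditionally independent given $\F_{m-1}$. Hence $\prod_j(1-\Phi_m^j)$ is a supermartingale, and
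\[
\P(\Phi_m^j=0\text{ for all }j)\le\prod_j(1-\E\Phi_1^j)\le\exp\bigl(-nd^{-2k-1}e^{-Cd\Delta k}\bigr).
\]
The factor $d^{-2k-1}$ is absorbed by enlarging $C$. Outside this event, one of the chosen nodes is trapped in all of the first $m$ windows. In (c) the bound does not depend on $m$, and letting $m\to\infty$ gives the bound for $\P(M^*=\infty)$. \done

\section{Proofs of Proposition \ref{exist} and the Corollaries}

\pf{Proposition \ref{exist}} Erd\H{o}s and Sachs (1963) show that for $\rho\ge3$ there is a $\rho$-regular graph of girth greater than $s$ on every even number of vertices that is at least $4\rho^s$. Its bipartite double cover $F$ is also $\rho$-regular with girth greater than $s$. We use $3\le\rho\le d^2$, and replace each vertex of $F$ by a block of $\kappa+1$ or $\kappa$ nodes. The assumptions on $n$ allow $F$ to have the required size.

For cliques, take $\rho=(\kappa+1)(d-\kappa)$. Make each block a clique of size $\kappa+1$, and attach $d-\kappa$ of the incident edges of $F$ to each of its nodes. Call these \emph{long} edges. A set $U$ of at most $s$ nodes meets blocks that induce a forest in $F$. Take a block of degree at most one in that forest. If it contains one node of $U$, that node has at most $1\le\kappa$ neighbours in $U$. Otherwise some node of $U$ in the block has no long edge within $U$, and so has at most $\kappa$ neighbours in $U$.

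For strips, take $\rho=2+\kappa(d-2\kappa)$. Being regular and bipartite, $F$ has two disjoint perfect matchings. Their union is a spanning set of cycles. Replacing each vertex by $\kappa$ consecutive positions turns each cycle into a ring. Join positions at ring distance at most $\kappa$, and give each position $d-2\kappa$ of the remaining edges of $F$ as long edges. The result is simple and $d$-regular.

Given $U$, contract the cycle edges in the forest above and take a vertex of degree at most one. The corresponding part of $U$ lies along an arc of a ring, contains no long edge, and has at most one edge to the rest of $U$. If it is a single node, that node has at most one neighbour in $U$. Otherwise its first and last nodes each have at most $\kappa$ ring neighbours in $U$, and one of them has no long edge within $U$. This proves sparsity. Finally, $2\kappa\ell+1$ consecutive positions meet $2\ell+1\le s$ blocks. These induce a path in $F$, so the positions induce a strip. \done

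\pf{Corollaries \ref{degree} and \ref{girth}} Put $L=(\log n)/(d\Delta)$. Theorem~\ref{upper} gives $\P(M^*\ge m)\le1/n$ when $\phi\ge2L/c$. Theorem~\ref{lower} gives $\P(M^*\ge m)\ge1-e^{-\sqrt n}$ when $\psi\le L/(2C)$.

Corollary~\ref{degree} follows from the two parts (c). For the lower bound take $\kappa=d-1$ and $\epsilon=1/3$, which is allowed because $d-1\ge2d/3$ and $x^*<1/2$.

For Corollary~\ref{girth}, take $\kappa=1$ and $s=\lceil c_0\log n\rceil-1$. The graph is $(1,s)$-sparse. Every node lies in a clique of size two, and is the centre of an induced $(1,\ell)$-strip whenever $2\ell+1\le s$. For large $\Delta$, $s$ exceeds any prescribed multiple of $L$. So neither $s$ nor the length of the strips restricts the bounds above. Choose $\epsilon$ and $\delta$ small in terms of the distance from $dx^*$ to $\{1,2\}$.

If $dx^*>2$, use the two parts (a). If $1<dx^*<2$, use Theorem~\ref{upper}(b) and Theorem~\ref{lower}(a) and (b). If $dx^*<1$, use Theorem~\ref{lower}(c). The stated orders follow from $\nu_m=m^p$, together with $\Gamma_m\asymp\log m$ for $p=1$ and $\Gamma_m\asymp m^{1-p}$ for $p<1$. \done

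\end{document}
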